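\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\mom}{\mathbf{m}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Nearly Singular Batches and Global Convergence of Reflected Mini-Batch Variable Projection for Shallow Networks}}
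\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch variable projection (VarPro) fits the output layer of a network by least squares on the current batch and then takes a gradient step on the hidden weights. Nearly rank-deficient batches are usually treated as a defect of this method. We show that they can make it globally convergent at finite width, in the presence of spurious local minima. We study the unregularized iteration with a constant step $\eta$, fresh uniform batches, a noiseless analytic target in dimension $d\ge2$, and hidden weights kept in a cube by reflection. With $p$ features and batch size $B>p$, the relevant exponent is $\kappa=B-p+1$, the codimension of the rank-deficient matrices. For shallow tanh or Gaussian networks with an affine skip connection, of any width and from any initialization with distinct neurons, every error level above the infimum is reached in expected time $O(\eta^{-2\kappa})$. If the network can represent the target and $\eta$ is small, the error tends to zero almost surely. The constants are uniform in the initialization but are not explicit. The proof rests on a power-law lower bound for the gradient on the Grassmannian of feature spaces, which remains valid as neurons collide.
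\end{abstract}

\section{Introduction}

\subsection{Literature review}

A network with a linear output layer computes $x\mapsto\Phi(\theta,x)\alpha$, where the row $\Phi(\theta,x)\in\R^p$ collects the features. For the squared loss, the variable projection method of Golub and Pereyra \cite{GP} removes $\alpha$ by a linear solve. What remains depends on $\theta$ only through the span of the features, which is a point of a Grassmannian. Dus \cite{Dus} uses this geometry to study the critical points of the reduced loss under an over-parametrization hypothesis, and identifies rank deficiency as the main obstruction. The algorithm that is run in \cite{Dus} is stochastic. It draws a batch $S=(x_1,\dots,x_B)$ and takes a gradient step on
\begin{equation}\label{eq:loss}
\ell(\theta,S)=\min_{\alpha\in\R^p}\frac12\sum_{i=1}^B\big(y(x_i)-\Phi(\theta,x_i)\alpha\big)^2,
\end{equation}
with a small Tikhonov term in the linear solve. The dynamics of this iteration is not analyzed there.

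The gradient of \eqref{eq:loss} is a biased estimate of the full gradient, and the fitted $\alpha$ can vary wildly between batches. Other works therefore use very large batches \cite{NRHB} or carry information from one batch to the next \cite{slim,Gal}. The available global guarantees for VarPro and two-timescale training concern infinite width \cite{BPV,TS,Gal}, or special models such as wide one-dimensional networks \cite{MB} and Gaussian multi-index models \cite{BBP}. Finite networks can have spurious local minima \cite{SS,LDS}, and a general theory from arbitrary initializations is still missing; see the discussion in \cite{PPP}.

Noise can overcome such minima. With non-degenerate sub-Gaussian noise, stochastic gradient descent with step $\eta$ reaches a global minimum in a time of order $e^{E/\eta}$, where $E$ measures the barriers \cite{AIMM}. With power-law noise, exit times are polynomial in $1/\eta$ \cite{IP,SSG,WOR}. A noise that is spread out and vanishes at the global minima can force convergence to them \cite{Woj}, and we borrow this scheme of proof. In these theorems the required properties of the noise are hypotheses. They are not automatic for a neural network, whose sampling noise may even drive the iterates into sets of duplicated neurons \cite{CKYG}.

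\subsection{Results}

We prove that mini-batch VarPro produces the required noise by itself. We work with a noiseless analytic target on a convex body of dimension $d\ge2$. Our iteration differs from Algorithm 1 of \cite{Dus} in three ways: the Tikhonov weight is zero, the batches are fresh uniform samples, and $\theta$ is kept in a cube by reflection at the faces. Let $B>p$ and $\kappa=B-p+1$.

The main result is Theorem \ref{th:main}. It concerns shallow networks with an affine skip connection whose neurons satisfy an independence condition. This condition holds for Gaussian radial units, and for tanh units once their sign symmetry is removed. For every width and every initialization with distinct neurons, we obtain the following.
\begin{itemize}
\item Each error level above the infimum is reached in expected time $O(\eta^{-2\kappa})$.
\item If the network can represent the target and $\eta$ is small, the error of the last iterate tends to zero almost surely. No over-parametrization is needed.
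\item If moreover the target uses all the neurons and $B$ is large enough, the expected error decays like $\exp(-c\eta^{2\kappa}t)$. This bound is stable under small perturbations of the target.
\end{itemize}
The class contains problems on which full-batch VarPro is trapped (Remark \ref{rem:spurious}), and on these problems the exponent must grow linearly with $B$ (Proposition \ref{prop:exit}). Our constants come from compactness. We claim nothing about their dependence on the dimension, the width or the batch size.

Section \ref{sec:grass} shows that the mini-batch gradient has a power-law tail in every direction of the Grassmannian outside an explicit family. Section \ref{sec:net} turns this into an escape estimate at the regular parameters of any analytic architecture. Section \ref{sec:shallow} deals with colliding neurons in shallow networks, and Section \ref{sec:global} proves global convergence.

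\section{The Mini-Batch Gradient on the Grassmannian}\label{sec:grass}

\subsection{Problem Formulation}

Let $\Omega\subset\R^d$, $d\ge2$, be compact and convex with non-empty interior, and let $\mu$ be the uniform probability on $\Omega$. A function on a compact convex set is called analytic if it is real analytic on a neighborhood of that set. We write $\A$ for the analytic functions on $\Omega$. A batch $S=(x_1,\dots,x_B)$ has law $\mu^{\otimes B}$, and $f_S\in\R^B$ is the vector of values of $f$ on $S$. A non-zero analytic function vanishes only on a null set. Consequently, at most $B$ independent elements of $\A$ have almost surely independent vectors of values \cite[Section 4]{Dus}.

Throughout, $B>p$ and
\[
\kappa:=B-p+1\ge2 .
\]
The constants $c,C>0$ may change from line to line. They never depend on the step size, the time or the starting point.

Fix a target $y\in\A$ and a $p$-dimensional space $\U\subset\A$. Let $\hat u\in\U$ be the least-squares fit of $y$ on $S$, and let $r=(y-\hat u)_S$. A tangent vector to the Grassmannian at $\U$ is a linear map $T:\U\to\A$, taken modulo maps into $\U$. The derivative of $-\frac12|r|^2$ along $T$ is
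\begin{equation}\label{eq:gamma}
\gamma_T(S)=\big\langle r,(T\hat u)_S\big\rangle .
\end{equation}
It depends only on the class of $T$, because $r$ is orthogonal to $\U_S$.

\begin{definition}
A finite-dimensional space $\U\subset\A$ is \textbf{rich} if $u\mapsto(u(x),\nabla u(x))$ has rank at least $3$ on $\U$ for some $x\in\Omega$. A linear map $T:\U\to\A$ is a \textbf{multiplier} if $Tu=Au+hu$ for some endomorphism $A$ of $\U$ and some quotient $h$ of analytic functions.
\end{definition}

Any space containing the affine functions is rich. Multipliers are a true exception to what follows: if $h$ is bounded, then $|\gamma_T|\le\|h\|_\infty|y_S|^2$.

\subsection{Nodal Sets and Multipliers}

A batch is rank-deficient when it lies in the zero set of some non-zero $u\in\U$. We need to know that $y$ and $Tu$ do not coincide with elements of $\U$ on this set.

\begin{lemma}[Generic Pencils]\label{lem:pencil}
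Let $W\subset\A$ be rich, of dimension $n$. For almost every $(z_1,\dots,z_{n-2})$, the elements of $W$ vanishing at these points form a plane, and each map $f\mapsto\nabla f(z_i)$ is injective on this plane.
\end{lemma}

\begin{proof}
The rank condition is open, so it holds at a point $x$ where some element of $W$ is non-zero. Hence there are coordinate derivatives $\partial,\partial'$ such that $f(x)$, $\partial f(x)$, $\partial'f(x)$ are independent linear forms on $W$. Point evaluations span $W^*$, so $n-3$ of them complete these forms to a basis. The determinant of the forms $f(z_1),\dots,f(z_{n-2}),\partial f(z_1),\partial'f(z_1)$ is therefore a non-zero analytic function of the $z_i$. The same holds after permuting the points.
\end{proof}

For the rest of this section, $\U$ is rich and $y\notin\U$. Let $\mathcal Z$ be the set of tuples $z=(z_1,\dots,z_{p-1})$ of interior points such that the elements of $\U$ vanishing on $z$ form a line $\R u_z$, with $\nabla u_z(z_i)\ne0$ for all $i$. Given $f\in\A$, let $v\in\U$ interpolate $f$ on $z$. We say that $f$ is \textbf{transverse} at $z$ if $\nabla(f-v)(z_1)$ is not a multiple of $\nabla u_z(z_1)$. This does not depend on the choice of $v$. By Lemma \ref{lem:pencil} applied to $\U+\R y$, the set $\mathcal Z$ has full measure and $y$ is transverse at almost every $z$.

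\begin{proposition}[Rigidity]\label{prop:rigid}
If $T$ is not a multiplier, then $Tu_z$ is transverse at $z$ for almost every $z$.
\end{proposition}

\begin{proof}
Let $\Phi$ be a basis of $\U$, and define $u_z$ by cofactors, so that it is analytic in $z$. Transversality says that the forms $f(z_1),\dots,f(z_{p-1}),\nabla f(z_1)$ have rank $p+1$ on the family $(\Phi,Tu_z)$. It thus holds almost everywhere on $\mathcal Z$ or nowhere. Assume that it holds nowhere. Since $\mathcal Z$ is symmetric, the two gradients are then parallel at every $z_i$. We show that $T$ is a multiplier. The argument is an infinitesimal form of the fundamental theorem of projective geometry.

\paragraph{Step 1: A vector field.}
Choose $z^0\in\mathcal Z$ whose first $p-2$ points satisfy Lemma \ref{lem:pencil} for $W=\U$. Put $u_0=u_{z^0}$ and write $\U=\R u_0\oplus V$. Take cylinders $O_i$ around $z_i^0$ so small that evaluation $V\to\R^{p-1}$ is bijective at every $z\in\prod_iO_i$, and that
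\[
Z_i(v)=\{x\in O_i: (u_0+v)(x)=0\}
\]
is a connected regular hypersurface for all small $v\in V$. For $z\in\prod_iZ_i(v)$, let $a\in V$ interpolate $T(u_0+v)$ on $z$. Along a path in $\prod_iZ_i(v)$ we have
\[
\dot a(z_i)=\nabla\big(T(u_0+v)-a\big)(z_i)\cdot\dot z_i=0,
\]
because this gradient is normal to $Z_i(v)$. Hence $\dot a=0$. So $a=a(v)$ is a smooth function of $v$ alone, and
\begin{equation}\label{eq:nodal}
T(u_0+v)=a(v)\quad\text{on each }Z_i(v).
\end{equation}

\paragraph{Step 2: The field is quadratic.}
Let $b_0\in V\setminus\{0\}$ vanish at $z^0_1,\dots,z^0_{p-2}$. The gradients of $u_0$ and $b_0$ are independent at these points. For $(v,b)$ near $(0,b_0)$, the functions $u_0+v$ and $b$ therefore have common zeros $z_i\in O_i$, $i\le p-2$. These lie in $Z_i(v+tb)$ for all small $t$, so $t\mapsto a(v+tb)(z_i)$ is affine by \eqref{eq:nodal}. Thus $D^2a(v)[b,b]\in V$ vanishes at $z_1,\dots,z_{p-2}$, and it is a multiple of $b$.

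The polynomial identity $D^2a(v)[b,b]\wedge b=0$ extends to all $b\in V$. As $\dim V\ge2$, it yields a linear form $\lambda_v$ such that
\[
D^2a(v)[b,b']=\lambda_v(b)b'+\lambda_v(b')b .
\]
Computing $D^3a[b,b,b']$ in two ways gives
\[
2(\partial_{b'}\lambda)(b)\,b=(\partial_b\lambda)(b)\,b'+(\partial_b\lambda)(b')\,b .
\]
For independent $b,b'$ we get $2(\partial_{b'}\lambda)(b)=(\partial_b\lambda)(b')$. Exchanging $b$ and $b'$ shows that both sides vanish. Hence $\lambda$ does not depend on $v$, and $a(v)=a_0+a_1v+\lambda(v)v$ with $a_1$ linear.

\paragraph{Step 3: Conclusion.}
Define an endomorphism of $\U$ by $Au_0=a_0$ and $Av=a_1v-\lambda(v)u_0$. Since $v=-u_0$ on $Z_1(v)$, equation \eqref{eq:nodal} says that $(T-A)(u_0+v)$ vanishes there. For $x$ near $z_1^0$, the functions $u_0+v$ with $v$ small and $x\in Z_1(v)$ span the hyperplane $\{u\in\U:u(x)=0\}$. So $u\mapsto(Tu-Au)(x)$ is a multiple of $u\mapsto u(x)$. We obtain $(Tu-Au)u'=(Tu'-Au')u$ near $z_1^0$ for all $u,u'\in\U$, and then on $\Omega$ by analyticity. Thus $T$ is a multiplier.
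\end{proof}

\subsection{Nearly Singular Batches}

We now isolate a part of the law of $S$, of mass of order $\delta^\kappa$, on which the gradient is spread over a scale $1/\delta$.

\begin{proposition}[Nearly Singular Batches]\label{prop:batch}
Let $\U$ be rich with basis $\Phi$, let $y\notin\U$, and suppose that none of $T_1,\dots,T_n$ is a multiplier. There are $C,\delta_0>0$ and a $C^2(\Omega)$-neighborhood of the data $(\Phi,y,T_1\Phi,\dots,T_n\Phi)$ with the following property. For all data in this neighborhood and all $0<\delta\le\delta_0$, there is a probability measure $\nu\le C\delta^{-\kappa}\mu^{\otimes B}$ such that, for all $j$ and all real $\lambda\ne0$,
\begin{equation}\label{eq:osc}
|\gamma_{T_j}|\ge\frac1{C\delta}\quad\nu\text{-almost surely},\qquad
\Big|\int e^{i\lambda\gamma_{T_j}}\,d\nu\Big|\le\frac{C\delta}{|\lambda|}.
\end{equation}
\end{proposition}

\begin{proof}
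\textbf{Step 1: A singular batch.}
Choose $z^0\in\mathcal Z$ at which $y$ and all $T_ju_0$ are transverse, where $u_0=u_{z^0}$. Subtract from each of these functions an interpolant on $z^0$. Each difference has a non-zero derivative at $z_1^0$ along the hypersurface $\{u_0=0\}$. So this hypersurface has a regular interior point $z_*$ at which no difference vanishes.

Let $S^0=(z^0,z_*,\dots,z_*)$, with $\kappa$ copies of $z_*$. The space $\U_{S^0}$ has dimension $p-1$. Let $Q$ be the orthogonal projector onto its orthogonal complement, which has dimension $\kappa$. By the choice of $z_*$, the vectors $\bar y=Qy_{S^0}$ and $\psi_j=Q(T_ju_0)_{S^0}$ are non-zero.

For $\omega=(\omega_p,\dots,\omega_B)\in\R^\kappa$, put $\tilde\omega=(0,\omega)\in\R^B$ and $e=Q\tilde\omega$. An element of $\U$ that vanishes on $z^0$ vanishes on $S^0$, so $\omega\mapsto e$ is an isomorphism onto the range of $Q$. In dimension $\kappa\ge2$, a product of two non-zero linear forms is not a multiple of $|e|^2$. We can thus choose $\omega^0$ for which
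\begin{equation}\label{eq:G0}
\frac{\langle\bar y,e\rangle}{|e|^4}\Big(\langle\bar y,\psi_j\rangle|e|^2-\langle\bar y,e\rangle\langle\psi_j,e\rangle\Big)\ne0\qquad\text{for all }j.
\end{equation}

\paragraph{Step 2: The measure $\nu$.}
After a fixed change of basis, $\Phi_1=u_0$. Consider now nearby data, denoted by the same letters, and let $V=\Span(\Phi_2,\dots,\Phi_p)$. Draw $x_1,\dots,x_{p-1}$ uniformly in small fixed balls around the $z_i^0$, and let $u\in\Phi_1+V$ vanish at these points. Let $P_*$ be the orthogonal projection onto $\nabla u_0(z_*)^\perp$. The map $x\mapsto(u(x),P_*(x-z_*))$ has a local inverse $\chi$, defined on a fixed neighborhood of $0$ with values near $z_*$. It is uniformly bounded in $C^2$, and its Jacobian is bounded away from zero.

Draw independently $t$ uniform on $[\delta,2\delta]$, $\omega$ uniform on a small fixed cube around $\omega^0$, and $\zeta_p,\dots,\zeta_B$ uniform on a small fixed ball around $0$ in $\nabla u_0(z_*)^\perp$. Set
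\[
x_i=\chi(t\omega_i,\zeta_i),\qquad p\le i\le B,
\]
and let $\nu$ be the law of $S$. Given $t$ and $x_1,\dots,x_{p-1}$, the last $\kappa$ points are independent with densities at most $C/\delta$. Hence $\nu\le C\delta^{-\kappa}\mu^{\otimes B}$.

\paragraph{Step 3: The gradient under $\nu$.}
We have $u_S=t\tilde\omega$, so $\U_S=V_S\oplus\R\tilde\omega$. The corresponding basis is block triangular and uniformly well conditioned. Write the least-squares decomposition as $y_S=v_S+b\tilde\omega+r$ with $v\in V$. Then $\hat u=v+(b/t)u$, and
\[
\gamma_{T_j}=\frac{G_j}{t},\qquad G_j=b\,\langle r,(T_ju)_S\rangle+t\,\langle r,(T_jv)_S\rangle .
\]
The quantity $G_j$ is a rational function of $t$, $\omega$ and the values of the data on $S$, with denominators bounded away from zero. It is therefore defined at $t=0$, and $G_j,\partial_tG_j,\partial_t^2G_j$ are uniformly bounded. For the unperturbed data, at $S=S^0$, $\omega=\omega^0$ and $t=0$, it equals \eqref{eq:G0}. After shrinking all neighborhoods and $\delta_0$, we get $|G_j|\ge c$ and $|G_j-t\partial_tG_j|\ge c$. This proves the first part of \eqref{eq:osc}, and it gives
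\[
|\partial_t\gamma_{T_j}|\ge c\delta^{-2},\qquad|\partial_t^2\gamma_{T_j}|\le C\delta^{-3}.
\]
An integration by parts yields $|\int_\delta^{2\delta}e^{i\lambda\gamma_{T_j}}dt|\le C\delta^2/|\lambda|$. Divide by $\delta$ and average over the other variables.
\end{proof}

Let $\sigma$ denote the smallest singular value of the $B\times p$ matrix $\Phi_S$. A \emph{singular zero} of $u$ is a point of $\Omega$ where $u$ and $\nabla u$ both vanish.

\begin{theorem}[Tail of the Mini-Batch Gradient]\label{th:tail}
If $\U$ is rich, $y\notin\U$ and $T$ is not a multiplier, then
\[
\Prob(|\gamma_T|>R)\ge cR^{-\kappa}\qquad\text{for all }R\ge1 .
\]
If moreover no non-zero element of $\U$ has a singular zero, this probability is at most $CR^{-\kappa}$.
\end{theorem}

\begin{proof}
For the lower bound, take $\delta=c/R$ in Proposition \ref{prop:batch}. For the upper bound, note that $|\gamma_T|\le C/\sigma$. The absence of singular zeros gives $\mu(|\Phi v|\le\delta)\le C\delta$ uniformly in unit vectors $v$. If $\sigma\le\delta$, then some $v$ in a fixed $\delta$-net of the sphere satisfies $|\Phi(x_i)v|\le C\delta$ for all $i$. The net has at most $C\delta^{1-p}$ points, so $\Prob(\sigma\le\delta)\le C\delta^{B-p+1}$.
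\end{proof}

\begin{remark}
The same exponent governs the smallest singular value of matrices with independent entries \cite{RV}. Here the dimension of $\Omega$ matters. For an extended Chebyshev space on an interval, the interpolants of $y$ at $p$ nodes are uniformly bounded. By the Cauchy--Binet formula, $\hat u$ is a convex combination of them, so $\gamma_T$ is bounded. Mairhuber's theorem \cite{Mai} excludes such spaces when $d\ge2$ and $p\ge2$.
\end{remark}

\section{Mini-Batch VarPro for Analytic Networks}\label{sec:net}

Let $\Theta=[0,1]^m$ and let $\Phi:\Theta\times\Omega\to\R^p$ be analytic. Any other cube reduces to this one by rescaling $\theta$ and the step size. Put
\[
\U(\theta)=\Span\Phi(\theta,\cdot),\qquad \Err(\theta)=\dist_{L^2(\mu)}(y,\U(\theta)).
\]
Thus $\Err(\theta)$ is the error once the output layer has been fitted on the whole distribution. Let $\Pi:\R^m\to\Theta$ be the reflection at the faces, which acts on each coordinate by $s\mapsto\dist(s,2\Z)$. It is $1$-Lipschitz and fixes $\Theta$. With independent batches $S_t$ and $0<\eta\le1$, the algorithm is
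\begin{equation}\label{eq:algo}
\theta_{t+1}=\Pi\big(\theta_t+\eta\,g(\theta_t,S_t)\big),\qquad g=-\nabla_\theta\ell .
\end{equation}
When the features at $\theta$ are independent, $g$ is defined almost surely and
\[
\xi\cdot g=\gamma_{T_\xi},\qquad\text{where }T_\xi(\Phi\alpha)=(\partial_\xi\Phi)\alpha,\quad\xi\in\R^m .
\]

\subsection{Escape from Regular Parameters}

\begin{definition}
A parameter $\theta$ is \textbf{regular} if its features are independent, $\U(\theta)$ is rich, and no $T_\xi$ with $\xi\ne0$ is a multiplier.
\end{definition}

\begin{theorem}[One Batch Reaches Every Open Set]\label{th:jump}
Let $F$ be a compact set of regular parameters on which $\Err>0$, and let $O\subset\Theta$ be non-empty and relatively open. Then
\[
\Prob(\theta_1\in O)\ge c\,\eta^\kappa\qquad\text{for all }\theta_0\in F\text{ and }\eta\le1 .
\]
The same $c$ works for all targets in a $C^2$-neighborhood of $y$.
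\end{theorem}

\begin{proof}
By the Weierstrass theorem, there is a real trigonometric polynomial $f(\vartheta)=\sum_{\xi\in\Xi}f_\xi e^{i\pi\xi\cdot\vartheta}$, with $\Xi\subset\Z^m$ finite, such that $f\le\mathbf 1_{\Pi^{-1}(O)}$ and $f_0>0$. Apply Proposition \ref{prop:batch} at a point of $F$ to the maps $T_\xi$, $\xi\in\Xi\setminus\{0\}$. For nearby $\theta_0$ and nearby targets,
\[
\nu(\theta_1\in O)\ge\int f(\theta_0+\eta g)\,d\nu\ge f_0-C\delta/\eta .
\]
If $\delta$ is a small fixed multiple of $\eta$, this is at least $f_0/2$. Hence $\Prob(\theta_1\in O)\ge c\eta^\kappa$. Finitely many such neighborhoods cover $F$.
\end{proof}

\begin{remark}[Deep Networks]
Suppose that the features are $1,x_1,\dots,x_d$ and the last hidden layer of a tanh network of any depth. Then $\theta$ is regular as soon as the features are independent and $\theta\mapsto\U(\theta)$ is an immersion at $\theta$. Indeed, if $T_\xi=A+h$, then $h$ and $x_1h$ lie in $\U(\theta)$, since $T_\xi$ kills affine functions. Along a ray $x+te$ with $e_1\ne0$, each hidden unit is for large $t$ a convergent power series in finitely many decaying exponentials. So each element of $\U(\theta)$ is affine in $t$, up to a remainder that is zero or equivalent to some $be^{-\lambda t}$ with $b\ne0$, $\lambda>0$. This holds for both $h$ and $x_1h$ only if $h$ is constant on the ray. Hence $h$ is constant, $T_\xi$ maps into $\U(\theta)$, and $\xi=0$.
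\end{remark}

\subsection{Exit Time from a Spurious Minimum}

\begin{lemma}[Small Singular Values]\label{lem:small}
Suppose that the features are independent at $\bar\theta$. There are $\beta>0$ and a neighborhood of $\bar\theta$, both independent of $B$, on which $\Prob(\sigma\le\delta)\le C\delta^{\beta\lfloor B/p\rfloor}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Let $\Delta(\theta,\cdot)$ be the determinant of the features on $p$ points. At each point of $\Omega^p$, the analytic function $\Delta(\bar\theta,\cdot)$ has a non-zero derivative of some order in some direction. This derivative stays away from zero for nearby points and parameters. Recall that if $|f^{(n)}|\ge1$ on an interval, with $n\ge1$, then $\{|f|\le\delta\}$ has measure at most $C_n\delta^{1/n}$ \cite{CCW}. Fubini's theorem and compactness give $\Prob(|\Delta|\le\delta)\le C\delta^\beta$ near $\bar\theta$. Finally, $\sigma\ge c|\Delta|$ for each of $\lfloor B/p\rfloor$ independent blocks of the batch.
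\end{proof}

\begin{proposition}[Exit Time]\label{prop:exit}
Let $\theta_0$ be an interior point with a neighborhood of regular parameters. Suppose that it is a non-degenerate local minimum of $\Err^2$, with $\Err(\theta_0)>0$. There are $\rho,\beta'>0$ such that, for every large enough $B$, the exit time $\mathsf t$ from the ball of radius $\rho$ around $\theta_0$ satisfies
\[
c\,\eta^{-\beta'B}\le\E\,\mathsf t\le C\eta^{-\kappa}\qquad\text{for all }\eta\le1 .
\]
If no non-zero element of $\U(\theta_0)$ has a singular zero, $\beta'B$ can be replaced by any $n<\kappa$.
\end{proposition}

\begin{proof}
Take $\rho$ small. The upper bound follows from Theorem \ref{th:jump}.

On the ball, $|g|\le CB^{3/2}/\sigma$ with $C$ independent of $B$. By Lemma \ref{lem:small}, $\E|g|^n$ is bounded there for $n=\beta'B\ge2$, if $\beta'$ is small and $B$ is large. Without singular zeros, the proof of Theorem \ref{th:tail} allows any $2\le n<\kappa$.

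Lemma \ref{lem:small} also gives a fixed batch size for which $\E\sigma^{-2}$ is bounded. Cut $S$ into blocks of this size. Since $\sigma^2$ is at least the sum of its values on the blocks, convexity bounds $\E[B/\sigma^2]$ independently of $B$. So $g/B$ is bounded in $L^2$, and the law of large numbers gives $\E g/B\to-\frac12\nabla\Err^2$ uniformly on the ball. For large $B$, therefore,
\begin{equation}\label{eq:drift}
(\theta-\theta_0)\cdot\E g\le-c\qquad\text{when }\rho/2\le|\theta-\theta_0|\le\rho .
\end{equation}
Let $s(\theta)=(|\theta-\theta_0|-\rho/2)_+$, which $\Pi$ does not increase. On the ball, Taylor's formula gives
\[
\E\,s(\theta+\eta g)^n-s^n\le-c\eta s^{n-1}+C\eta^2s^{n-2}+C\eta^n\le C\eta^n .
\]
Optional stopping yields $(\rho/2)^n\le C\eta^n\,\E\,\mathsf t$.
\end{proof}

\begin{remark}
A fixed Tikhonov weight makes the gradient bounded. Wherever \eqref{eq:drift} holds, the last step then applies with every $n$, and the exit time grows faster than any power of $1/\eta$. Regularization thus removes the polynomial escape.
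\end{remark}

\section{Shallow Networks and Their Rank-Deficient Set}\label{sec:shallow}

Let $K=[0,1]^k$ with $k\ge2$, and let $\phi:K\times\Omega\to\R$ be analytic. A network with $q\ge1$ neurons has parameter $\theta=(w_1,\dots,w_q)\in\Theta=K^q$ and $p=q+d+1$ features,
\begin{equation}\label{eq:shallow}
\Phi(\theta,x)=\big(1,x_1,\dots,x_d,\phi(w_1,x),\dots,\phi(w_q,x)\big).
\end{equation}
From now on $x_1,\dots,x_d$ denote the coordinates of $x$. Let $\Theta^\circ$ be the set of parameters with pairwise distinct neurons, and let $\Aff$ be the space of affine functions. A function $f\in\A$ is \emph{algebraic} if $\sum_ia_i(x)f^i=0$ for some polynomials $a_i$ that are not all zero.

\begin{assumption}[Independence]\label{as:ind}
For $n\ge1$, distinct $w_1,\dots,w_n\in K$ and non-zero polynomials $P_j,Q_j$, the function
\[
F(x)=\sum_{j=1}^nQ_j(x)\,\big(P_j(\partial_w)\phi\big)(w_j,x)
\]
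is not algebraic. In particular, it is not a polynomial.
\end{assumption}

\begin{proposition}[Examples]\label{prop:ex}
Assumption \ref{as:ind} holds, after rescaling the cube, in the following cases.
\begin{enumerate}
\item $\phi(w,x)=\psi(x-w)$ with $\psi(x)=e^{-|x|^2/2}$ or $\psi(x)=\cos(x_1)e^{-|x|^2/2}$, on any cube of $\R^d$.
\item $\phi(w,x)=\tanh(a\cdot x+b)$ with $w=(a,b)$, on any cube of $\R^{d+1}$ contained in $\{a_1>0\}$.
\end{enumerate}
\end{proposition}

Since tanh is odd, the second case covers every tanh network whose neurons all have $a_1\ne0$.

\begin{proof}
\textbf{1.} The Fourier transform shows that $P_j(\partial_w)\phi(w_j,\cdot)\ne0$. So the $j$th term of $e^{|x|^2/2}F$ is a non-zero exponential polynomial whose exponents have real part $w_j$. Exponentials are independent over the polynomials, hence $F\ne0$. If $F$ were algebraic, we could divide its equation by a power of $F$ to get $a_0\ne0$. But $a_0=-\sum_{i\ge1}a_iF^i$ tends to zero at infinity, a contradiction.

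\textbf{2.} We have $\partial_a^\beta\partial_b^i\phi=x^\beta\tanh^{(|\beta|+i)}(a\cdot x+b)$. The $j$th term of $F$ is thus a combination of derivatives of tanh with polynomial coefficients, not all zero. Restrict $F$ to a generic line, with direction close to the first axis. The arguments become $\lambda_jt+\beta_j$, with $\lambda_j>0$ and distinct pairs $(\lambda_j,\beta_j)$. The poles of the $j$th term are the points $(-\beta_j+i\pi N/2)/\lambda_j$ with $N$ odd, with finitely many of them removed.

Choose $j$ with $\lambda_j$ maximal and let $N$ be an odd prime. If this pole is shared with a term $l\ne j$, then $\lambda_l<\lambda_j$ and $\lambda_l/\lambda_j$ is a fraction with reduced denominator $N$. This happens for at most one prime for each $l$. So $F$ has infinitely many poles on the complexified line. An algebraic function has poles only at the zeros of the leading coefficient of its equation, which are finitely many on a generic line.
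\end{proof}

Assumption \ref{as:ind} is in force from now on. Let $\mathcal N$ be the span of all $\partial_w^\beta\phi(w,\cdot)$ with $w\in K$. The only algebraic elements of $\Aff\oplus\mathcal N$ are the affine functions.

\subsection{When the Neurons Are Distinct}

\begin{lemma}[Absence of Multipliers]\label{lem:nomult}
Let $\Aff\subset\U\subset\Aff\oplus\mathcal N$ with $\dim\U=p$. Let $T:\U\to\A$ vanish on $\Aff$, with $T\U\not\subset\U$. If $\U=\U(\theta)$ for some $\theta\in\Theta^\circ$, or if $\dim T\U\le2$, then $T$ is not a multiplier.
\end{lemma}

\begin{proof}
Suppose that $T=A+h$. Then $h$ and $x_1h$ belong to $\U$. It suffices to show that $h$ is algebraic. Indeed, both functions are then affine, so $h$ is constant and $T\U\subset\U$.

In the first case, write $h$ and $x_1h$ modulo $\Aff$ as $\sum_jb_j\phi(w_j,\cdot)$ and $\sum_jb_j'\phi(w_j,\cdot)$. Then $\sum_j(b_jx_1-b_j')\phi(w_j,\cdot)$ is a polynomial. Hence all $b_j$ vanish and $h$ is affine.

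In the second case, let $\U_n=\U+h\U+\dots+h^n\U$. Since $h\U\subset\U+T\U$, we have $\U_{n+1}\subset\U_n+h^nT\U$, so $\dim\U_n\le p+2n$. For large $n$, the $3(n+1)$ functions $h^i$, $x_1h^i$, $x_2h^i$ with $0\le i\le n$ are therefore dependent. Thus $h$ is algebraic.
\end{proof}

\begin{proposition}\label{prop:reg}
Every $\theta\in\Theta^\circ$ is regular. If $\theta_0\in\Theta^\circ$, then almost surely the iteration \eqref{eq:algo} is defined and stays in $\Theta^\circ$ for all $t$.
\end{proposition}

\begin{proof}
By Assumption \ref{as:ind}, the features are independent and $T_\xi\U(\theta)\not\subset\U(\theta)$ for $\xi\ne0$. Lemma \ref{lem:nomult} gives regularity.

Let $\mathbf e_{j,i}$ be the unit vector of the $i$th coordinate of the $j$th neuron. For $\vartheta\in\R^m$,
\begin{equation}\label{eq:fold}
|(\Pi\vartheta)_{j,i}-(\Pi\vartheta)_{l,i}|=\min_{\xi=\mathbf e_{j,i}\pm\mathbf e_{l,i}}\dist(\xi\cdot\vartheta,2\Z).
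\end{equation}
If $y\in\U(\theta_0)$, then $g=0$. Otherwise each $\xi\cdot g$ with $\xi\ne0$ is a quotient of analytic functions of $S$, and it is not constant by Theorem \ref{th:tail}. Its law has no atom, so $\theta_1\in\Theta^\circ$ almost surely by \eqref{eq:fold}.
\end{proof}

\subsection{When the Neurons Collide}

The set $\Theta^\circ$ is not compact, so Theorem \ref{th:jump} does not prevent the iterates from drifting towards a collision. We describe the limits of $\U(\theta)$ by means of a frame that stays continuous on all of $\Theta$.

Let $\mom(w)\in\R^M$, $M=(2q)^k$, list the monomials of degree less than $2q$ in each variable. For $\theta\in\Theta$ and $f$ smooth near $K$, consider the tensor-product Hermite interpolant of $f$ whose nodes in the $i$th variable are $w_{1,i},\dots,w_{q,i}$, each taken twice. Let $I_\theta f\in\R^M$ be its vector of coefficients. Then
\[
f(w_j)=\langle\mom(w_j),I_\theta f\rangle,\qquad\partial_if(w_j)=\langle\partial_i\mom(w_j),I_\theta f\rangle .
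\]
Each coordinate of $I_\theta f$ is a finite combination of derivatives of $f$ at points of $K$. By Newton's formula and the Genocchi--Hermite integral formula for divided differences \cite{dB}, it is continuous in $\theta$, also when nodes coincide. Define
\[
L_\theta:\R^M\to\mathcal N,\qquad(L_\theta v)(x)=\langle v,I_\theta\phi(\cdot,x)\rangle .
\]
The same formula shows that $L_\theta$ is continuous in $\theta\in\Theta$ with values in $C^2(\Omega)$. It is injective by Assumption \ref{as:ind}, because for $v\ne0$ the functional $f\mapsto\langle v,I_\theta f\rangle$ is non-zero on some monomial. It sends $\mom(w_j)$ to $\phi(w_j,\cdot)$ and $\partial_i\mom(w_j)$ to $\partial_i\phi(w_j,\cdot)$.

For $\theta\in\Theta^\circ$, let $X\in\R^{M\times q}$ be an orthonormal basis of $V=\Span(\mom(w_1),\dots,\mom(w_q))$. For $\xi=(\xi_1,\dots,\xi_q)$, let $D_\xi:V\to\R^M$ send $\mom(w_j)$ to $\partial_{\xi_j}\mom(w_j)$. The horizontal lift of this variation of $V$ is
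\[
H_\xi=(I-XX^\top)D_\xi X .
\]
Thus $(1,x,L_\theta X)$ is a basis of $\U(\theta)$, and modulo $\U(\theta)$ its image under $T_\xi$ is $(0,0,L_\theta H_\xi)$.

\begin{lemma}[Splitting Directions]\label{lem:split}
There is $c>0$ with the following property. For every $\theta\in\Theta^\circ$ and $j\ne l$, some coordinate $i$ satisfies $\|H_\xi\|\ge c$ for both vectors $\xi=\mathbf e_{j,i}\pm\mathbf e_{l,i}$.
\end{lemma}

\begin{proof}
Let $v=\mom(w_j)-\sum_{j'\ne j}b_{j'}\mom(w_{j'})\ne0$ be the component of $\mom(w_j)$ orthogonal to the other $\mom(w_{j'})$. The polynomial $\langle v,\mom(w)\rangle/|v|$ has bounded coefficients. It equals $|v|$ at $w_j$ and vanishes at the other neurons. Reduce it in each variable $i$ modulo the monic polynomial with roots $w_{1,i},\dots,w_{q,i}$. The remainder $P$ has the same values at the neurons, uniformly bounded coefficients, and degree less than $q$ in each variable.

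Since $k\ge2$, there is a unit vector $n$ orthogonal to $w_l-w_j$. Choose $i$ with $|n_i|\ge k^{-1/2}$, and write
\[
f(w)=\big(n\cdot(w-w_j)\big)P(w)=\langle\mathbf f,\mom(w)\rangle .
\]
Then $|\mathbf f|\le C$, and $\mathbf f\perp V$ because $f$ vanishes at all neurons. Moreover $\nabla f(w_j)=|v|n$ and $\nabla f(w_l)=0$. Hence
\[
\langle\mathbf f,D_\xi v\rangle=\partial_if(w_j)\mp b_l\,\partial_if(w_l)=n_i|v|,
\]
which gives $\|H_\xi\|\ge|n_i|/|\mathbf f|\ge c$.
\end{proof}

Let $\Theta_{\mathrm{sep}}\subset\Theta^\circ$ be the compact set on which $|w_j-w_l|\ge\rho_q:=1/(6q^2)$ for all $j\ne l$.

\begin{theorem}[One Batch Separates All Neurons]\label{th:sep}
Let $\tau>0$. For all $\theta_0\in\Theta^\circ$ with $\Err(\theta_0)\ge\tau$ and all $\eta\le1$,
\[
\Prob(\theta_1\in\Theta_{\mathrm{sep}})\ge c\,\eta^\kappa .
\]
The bound remains true, for the same $\theta_0$, when the step uses any target in a $C^2$-neighborhood of $y$.
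\end{theorem}

\begin{proof}
We may assume $q\ge2$. For each such $\theta_0$, apply Lemma \ref{lem:split} to all pairs $j<l$. This gives $q(q-1)$ vectors $\xi$. The tuples $\big(\theta_0,X,(H_\xi/\|H_\xi\|)_\xi\big)$ form a bounded subset of a finite-dimensional space. Let $\mathcal K$ be its closure.

A point $(\theta,X,(H))$ of $\mathcal K$ defines a space $\U$ with basis $(1,x,L_\theta X)$. Each of its matrices $H$ defines a map $T$ that sends this basis to $(0,0,L_\theta H)$. These data are continuous on $\mathcal K$ for the $C^2$ norm. The space $\U$ is rich, and $\dist(y,\U)\ge\tau$ by continuity. Each $H$ has norm one and rank at most two, and $X^\top H=0$. As $L_\theta$ is injective modulo $\Aff$, we get $T\U\not\subset\U$. By Lemma \ref{lem:nomult}, $T$ is not a multiplier. So Proposition \ref{prop:batch} applies at every point of $\mathcal K$, with uniform constants by compactness.

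At $\theta_0$ we have $\xi\cdot g=\|H_\xi\|\gamma_T$ with $\|H_\xi\|\ge c$. For every integer $n\ne0$, \eqref{eq:osc} thus gives
\[
\Big|\int e^{i\pi n\,\xi\cdot(\theta_0+\eta g)}\,d\nu\Big|\le C\delta/\eta .
\]
Bound the indicator of $\{\dist(\cdot,2\Z)\le\rho_q\}$ above by a $2$-periodic trigonometric polynomial of mean at most $2\rho_q$. If $\delta$ is a small fixed multiple of $\eta$, each event $\dist(\xi\cdot(\theta_0+\eta g),2\Z)\le\rho_q$ has $\nu$-probability at most $3\rho_q$. A union bound and \eqref{eq:fold} give $\nu(\theta_1\in\Theta_{\mathrm{sep}})\ge1/2$, and the claim follows from $\nu\le C\delta^{-\kappa}\mu^{\otimes B}$.
\end{proof}

\section{Global Convergence Analysis}\label{sec:global}

\subsection{Behavior near a Global Minimum}

Let $y^*=\Phi(\theta^*,\cdot)\alpha^*$ with $\theta^*\in\Theta^\circ$. A neuron is called \emph{active} if its weight in $\alpha^*$ is non-zero. By Assumption \ref{as:ind}, $y^*$ determines the active neurons and their weights, up to order. Split $\theta-\theta^*=(e,e')$ into active and inactive coordinates. The next lemma shows that the heavy tail enters only at second order in $e$.

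\begin{lemma}[Local Contraction]\label{lem:local}
There are $s\in(0,1]$, $\eta_0\in(0,1]$ and a neighborhood of $\theta^*$ such that, for $\theta_0$ in this neighborhood, $\eta\le\eta_0$ and $\|y-y^*\|_\infty\le1$,
\[
\E|e_1|^s\le(1-c\eta)|e_0|^s+C\eta^s\big(|e_0|^{2s}+\epsilon^s\big),\qquad
\E|e_1'-e_0'|^s\le C\big(|e_0|^{2s}+\epsilon^s\big),
\]
where $\epsilon=\|y-y^*\|_{L^2(\mu)}$. The threshold $\eta_0$ is the same for all $\theta^*$ representing $y^*$. If $B$ is large enough, one can take $s=1$.
\end{lemma}

\begin{proof}
Let $J$ be the Jacobian of $\Phi(\theta,\cdot)\alpha^*$ with respect to the active coordinates, and let $Q$ be the orthogonal projector onto $\U(\theta)_S^\perp$. The function $\zeta=y-\Phi(\theta,\cdot)\alpha^*$ equals $-Je+O(|e|^2)+(y-y^*)$. The residual is $r=Q\zeta_S$, and the fitted weights satisfy $|\alpha-\alpha^*|\le|\zeta_S|/\sigma$. Since $\sigma\le C$, formula \eqref{eq:gamma} gives
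\[
g=(-\Gamma e,\,0)+O\Big(\frac{|e|^2+|(y-y^*)_S|}{\sigma}\Big),\qquad\Gamma=J_S^\top QJ_S\succeq0 .
\]
We have $\|\Gamma\|\le B|\alpha^*|^2\|\nabla_w\phi\|_\infty^2$, and we choose $\eta_0$ so that $\eta_0$ times this bound is at most one.

At $\theta^*$, Assumption \ref{as:ind} gives $Je\notin\U(\theta^*)$ for $e\ne0$. As $B>p$, it follows that $e^\top\Gamma e>0$ almost surely. By dominated convergence, $\E\Gamma\succeq cI$ near $\theta^*$. Since $(I-\eta\Gamma)^2\preceq I-\eta\Gamma$, we get $\E|(I-\eta\Gamma)e|^2\le(1-c\eta)|e|^2$.

By Lemma \ref{lem:small}, $\E\sigma^{-2s}$ is bounded near $\theta^*$ for some $s\in(0,1]$, and for $s=1$ when $B$ is large. The claim follows from the subadditivity of $|\cdot|^s$, the inequalities of Jensen and Cauchy--Schwarz, and the fact that $\Pi$ is $1$-Lipschitz in each coordinate.
\end{proof}

\begin{lemma}[Identifiability]\label{lem:ident}
Suppose that all neurons of $\theta^*$ are active, and let $\Theta^*$ be the set of permutations of $\theta^*$. If $\theta_n\in\Theta^\circ$ and $\dist_{L^2(\mu)}(y^*,\U(\theta_n))\to0$, then $\dist(\theta_n,\Theta^*)\to0$.
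\end{lemma}

\begin{proof}
We may assume $\theta_n\to\bar\theta\in\Theta$. Take $l_n\in\Aff$ and $v_n=\sum_j\alpha_{n,j}\mom(w_{n,j})$ with $l_n+L_{\theta_n}v_n\to y^*$. The map $(l,v)\mapsto l+L_\theta v$ is injective and continuous in $\theta$. So $(l_n,v_n)$ converges to some $(l,v)$ with $y^*=l+L_{\bar\theta}v$. By Assumption \ref{as:ind}, every smooth $f$ satisfies
\[
\sum_j\alpha_j^*f(w_j^*)=\langle v,I_{\bar\theta}f\rangle=\lim_n\langle v_n,I_{\theta_n}f\rangle=\lim_n\sum_j\alpha_{n,j}f(w_{n,j}),
\]
where $\alpha_j^*\ne0$ is the weight of $w_j^*$. Taking for $f$ a narrow bump at $w_j^*$ shows that $w_j^*$ is a neuron of $\bar\theta$. Hence $\bar\theta\in\Theta^*$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Global Convergence of Mini-Batch VarPro]\label{th:main}
Consider the network \eqref{eq:shallow} under Assumption \ref{as:ind}, with $d,k\ge2$. Let $y\in\A$, $B>p$ and $\kappa=B-p+1$. Run \eqref{eq:algo} from any $\theta_0$ with distinct neurons. The following statements hold with constants that do not depend on $\theta_0$, $\eta$ or $t$.
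\begin{enumerate}
\item For every $\tau>\inf_{\Theta^\circ}\Err$ there is $C$ such that, for all $\eta\le1$,
\[
\E\,\min\{t:\Err(\theta_t)<\tau\}\le C\eta^{-2\kappa}.
\]
\item If $y\in\U(\theta^*)$ for some $\theta^*\in\Theta^\circ$, there is $\eta_0>0$ such that $\Err(\theta_t)\to0$ almost surely for every $\eta\le\eta_0$.
\item Let $y^*=\Phi(\theta^*,\cdot)\alpha^*$ with $\theta^*\in\Theta^\circ$ and all neurons active, and let $B$ be large enough. There are $c,C,\eta_0>0$ such that, whenever $\|y-y^*\|_{C^2}\le c$ and $\eta\le\eta_0$,
\[
\E\big[\dist(\theta_t,\Theta^*)+\Err(\theta_t)\big]\le C\exp(-c\,\eta^{2\kappa}t)+C\eta^{1-2\kappa}\|y-y^*\|_{L^2(\mu)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:reg}, the iterates form a Markov chain on $\Theta^\circ$.

\paragraph{1. Hitting time.}
The set $O=\{\theta\in\Theta^\circ:\Err(\theta)<\tau\}$ is open and non-empty. Apply Theorem \ref{th:sep}, and then Theorem \ref{th:jump} with $F=\Theta_{\mathrm{sep}}\setminus O$. For every $\theta_0\in\Theta^\circ$ we obtain
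\begin{equation}\label{eq:two}
\Prob(\theta_t\in O\text{ for some }t\le2)\ge c\,\eta^{2\kappa}.
\end{equation}
The Markov property gives the first claim. With $O$ fixed, \eqref{eq:two} also holds for the iteration driven by any $C^2$-close target.

\paragraph{2. Almost sure convergence.}
Fix $\eta\le\eta_0$; in this part only, constants may depend on $\eta$. Let $h(\theta)$ be the probability that $\Err(\theta_t)\to0$ when $\theta_0=\theta$.

We first show that $h\ge1/2$ near any $\theta^*\in\Theta^\circ$ with $\Err(\theta^*)=0$. Apply Lemma \ref{lem:local} with $\epsilon=0$. For small $\rho$, on the set $\{|e|\le\rho,\ |e'|\le\rho\}$ we have
\[
\E|e_1|^s\le(1-c)|e_0|^s,\qquad\E|e_1'-e_0'|^s\le C|e_0|^s .
\]
Let $\mathsf t$ be the exit time from this set. Summing a geometric series gives
\[
\E\Big[\sum_{t\le\mathsf t}|e_t|^s+\sum_{t<\mathsf t}|e'_{t+1}-e'_t|^s\Big]\le C|e_0|^s .
\]
If $|e_0'|\le\rho/2$ and $\mathsf t<\infty$, the bracket is at least $(\rho/2)^s$. So $\Prob(\mathsf t=\infty)\ge1/2$ when $\theta_0$ is close to $\theta^*$. On this event $e_t\to0$ almost surely, and $\Err(\theta_t)\le C|e_t|\to0$.

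By Theorem \ref{th:jump}, $h$ is also bounded below near any point of $\Theta^\circ$ where $\Err>0$. By compactness it is bounded below on $\Theta_{\mathrm{sep}}$. By Theorem \ref{th:sep}, it is bounded below on $\{\Err\ge\tau\}$ for every $\tau>0$. Consequently $\limsup_th(\theta_t)>0$ on the event $\{\Err(\theta_t)\not\to0\}$. L\'evy's zero-one law says that $h(\theta_t)\to0$ almost surely on this event, which is therefore null.

\paragraph{3. Rate and stability.}
Let $D=\dist(\cdot,\Theta^*)$ and $\epsilon=\|y-y^*\|_{L^2(\mu)}$. Lemma \ref{lem:local} with $s=1$ gives $\rho>0$, independent of $\eta$, such that
\[
\E D(\theta_1)\le(1-c\eta)D(\theta_0)+C\eta\epsilon\qquad\text{if }D(\theta_0)\le\rho .
\]
Put $W=\min(D,\rho)$. Then $W(\theta_t)-C\eta\epsilon t$ is a supermartingale. If $D(\theta_0)\le\rho$, it follows that $\E W(\theta_2)\le(1-c\eta)W(\theta_0)+2C\eta\epsilon$.

Suppose now that $D(\theta_0)>\rho$. By Lemma \ref{lem:ident}, there is $\tau>0$ such that $D\le\rho/2$ on the set $O=\{\theta\in\Theta^\circ:\dist(y^*,\U(\theta))<\tau\}$. Use \eqref{eq:two} for this set, and apply optional stopping at its hitting time truncated at $2$. This gives $\E W(\theta_2)\le\rho(1-c\eta^{2\kappa})+2C\eta\epsilon$.

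In both cases $\E W(\theta_2)\le(1-c\eta^{2\kappa})W(\theta_0)+C\eta\epsilon$. Iterating this inequality, and using the supermartingale property for odd $t$, yields
\[
\E W(\theta_t)\le C\exp(-c\eta^{2\kappa}t)+C\eta^{1-2\kappa}\epsilon .
\]
It remains to note that $D\le CW$ and $\Err\le CD+\epsilon$.
\end{proof}

\begin{remark}[Spurious Minima Do Occur]\label{rem:spurious}
Take $q=1$, $\phi(w,x)=\psi(x-w)$ with $\psi(x)=\cos(x_1)e^{-|x|^2/2}$, the target $y=\psi$, and $\Omega=[-L,L]^d$. As $L\to\infty$, the contribution of the affine features vanishes, and $|\Omega|\,\Err(w)^2$ converges in $C^2$ on compact sets to
\[
\|\psi\|_{L^2(\R^d)}^2-c\,e^{-|w|^2/2}\big(\cos w_1+e^{-1}\big)^2 .
\]
The subtracted term is strongly log-concave on each slab between consecutive zeros, so it has a non-degenerate maximum in each slab. For a large parameter cube and large $L$, the full-batch loss thus has arbitrarily many non-degenerate spurious minima, each attracting an open set under the gradient flow. Theorem \ref{th:main} applies to this problem. So does Proposition \ref{prop:exit}, which shows that the exponent $2\kappa$ cannot be replaced by $o(B)$.
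\end{remark}

\section{Conclusion and Perspectives}

For the shallow networks considered here, unregularized mini-batch VarPro with reflection does not need a benign landscape. While the residual is large, a nearly singular batch can separate colliding neurons, and a second one can move them to any region. Near an exact fit, these batches act only at second order and the iteration contracts. The resulting time is polynomial in $1/\eta$, with an exponent proportional to the excess $B-p+1$.

Several questions remain open. The factor $2$ in the exponent comes from treating collisions in a separate step, and it may be removable. For deep networks, Theorem \ref{th:jump} excludes traps among regular parameters, but we have not shown that the remaining parameters repel the iterates. Our proof uses the reflection to spread long jumps, and it does not cover projection onto the cube, finite data sets, label noise, or the boundary terms of physics-informed losses. Finally, the useful batches have $\sigma$ of order $\eta$. This suggests that a Tikhonov weight well below $\eta^2$ should preserve the escape mechanism.

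\end{document}
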